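\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbf R}
\newcommand{\one}{\mathbf 1}
\newcommand{\MM}{\mathcal M}

\title{Eliminated pathways can return $2^{\Omega(n^2)}$ times in Hebbian models with adaptive subtractive normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In correlation--based Hebbian models of V1, several pathways compete for a conserved synaptic density, and the subtractive normalization must be adapted each time a weight vanishes. Oster's laminar model is analyzed in stages on this basis, with each elimination treated as final. We determine how far this picture extends when a weight is held at zero only by its lower bound. For $n\ge3$ pathways of equal variance with correlations in $[0,\rho]$, elimination is always final if and only if $\rho\le1/(n-1)$. For $\rho=\gamma/n$, with $\gamma>1$ fixed and $n$ large, we construct a correlation matrix and an initial state for which one pathway vanishes and returns $2^{\Omega(n^2)}$ times, although the normalization has fewer than $2^n$ forms. If $\gamma>2$ and $n\equiv2\pmod4$, the initial weights can be equal. The same jump occurs for two pathways at each of $n$ sites with a general symmetric lateral kernel, once its absolute row sums may exceed the $\delta$ component by a fixed factor. The examples are finely tuned, and we show that in the single--site model most of the returns must be very small.
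\end{abstract}

\section{Introduction}

A point in the superficial layers of primate visual cortex (V1) is contested by several afferent pathways. Koniocellular (K) inputs arrive directly from the thalamus, while magnocellular (M) and parvocellular (P) signals are relayed through layer 4C \cite{Callaway}. Correlation--based models describe such competition by a linear Hebb rule, a subtractive term that conserves the total synaptic density, and hard bounds on the weights \cite{MKS,MM}.

Oster \cite{Oster} used this framework to explain how ocular dominance (OD) columns and cytochrome oxidase (CO) blobs develop together. His model has three pathways at each point of layer 2/3, and he observed that the normalization must then be \emph{adaptive}: its form depends on which weights are still positive. This divides development into stages. The K input from one eye is eliminated first, and the two survivors then compete in a smaller linear system that separates blobs from interblobs. Additional pathways are omitted there on the grounds that they would not change the mechanism. One might therefore expect $n$ pathways to require at most $n$ stages. Even if eliminated pathways can regrow, the dynamics is a gradient flow with only $2^n-1$ possible sets of survivors, which suggests that a single exponential is the worst case.

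In this paper we find the exact range of correlations in which elimination is final, and we show that both expectations fail just beyond it. For inputs of equal variance with correlations in $[0,\rho]$, the threshold is $\rho=1/(n-1)$ (Theorem \ref{thm:final}). For any fixed $\gamma>1$ and large $n$, suitably chosen correlations below $\gamma/n$ and suitable initial weights make one pathway vanish and return $2^{\Omega(n^2)}$ times (Theorem \ref{thm:site}). We also treat two pathways at each of $n$ laterally coupled sites, allowing an arbitrary symmetric kernel. There the threshold is set by the $\delta$ component of the interaction, whose importance was stressed in \cite{Oster}, and above it there can be $2^{n^2/160-O(n)}$ returns (Theorem \ref{thm:lateral}). Throughout, a weight at zero may regrow if its net drive becomes positive.

The closest earlier result that we know is due to \v S\'\i ma and Orponen \cite{SO}. They embedded a binary counter in a symmetric continuous--time Hopfield network and obtained $2^{\Omega(n)}$ oscillations with $n$ units. Exponentially long paths are also known for the simplex method \cite{KM} and the Lasso \cite{MY}, but these paths never revisit a combinatorial state and so cannot be longer than $2^{O(n)}$. Steepest descent on a triangulated surface can revisit a triangle many times \cite{dB}, but there the triangles are listed individually. We know of no earlier super--exponential lower bound on the number of active--set changes for the gradient flow of a quadratic function on a simplex or a cube.

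Our construction uses two known ingredients. One is the iterated tent map, which produces $2^k$ linear pieces from $O(k)$ rectifiers \cite{Tel}. The other is the quadratic penalty of Fearnley, Goldberg, Hollender and Savani \cite{FGHS}, which encodes a piecewise linear circuit together with its backpropagated gradient. The main new idea is to let $D$ nested loops take turns using a \emph{single} copy of the tent map circuit, while remaining a gradient system. The size is then $O(k+D)$ and the number of cycles is $2^{(k-1)D}$. A second step makes this system an arbitrarily small perturbation of a simple correlation matrix.

\section{Developmental model}

\subsection{Competing pathways in layer 2/3}

Let $k_L,k_R$ be the left and right eye K weights at a point of layer 2/3, and let $m$ be the vertical weight from layer 4C. Without lateral interactions, and after rescaling time, the Hebbian drive on $(k_L,k_R,m)$ in \cite[section 3.2]{Oster} is given by
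\begin{equation}\label{three}
C=\begin{pmatrix}1&0&b\chi_L\\0&1&b\chi_R\\ b\chi_L&b\chi_R&1\end{pmatrix},
\qquad \chi_L,\chi_R\ge0,\quad \chi_L^2+\chi_R^2=1 .
\end{equation}
Here $b=B_S/C_S\in[0,1)$ is the relative correlation of same--eye K and M inputs, and $\chi_{L,R}$ describe the ocularity inherited from layer 4C. The normalization subtracts the mean drive of the surviving pathways.

To allow for more pathways, let $\mathcal C(n,\rho)$ be the set of symmetric positive definite $n\times n$ matrices with unit diagonal and off--diagonal entries in $[0,\rho]$. The matrix (\ref{three}) belongs to $\mathcal C(3,b)$.

\subsection{Mathematical formulation of model}

We normalize the total density at a site to one and let a single pathway hold all of it. The weights then lie in the simplex $\Delta=\{w\ge0:\sum w_i=1\}$. For a symmetric matrix $C$ they evolve by
\begin{equation}\label{site}
\dot w_i=(Cw)_i-\eta+\nu_i,\qquad \nu_i\ge0,\qquad \nu_iw_i=0,
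\end{equation}
where $\eta$ conserves $\sum w_i$ and $\nu_i$ is the reaction of the lower bound. Let $\mathcal S(t)=\{i:w_i(t)>0\}$. Since $\dot w_i=0$ almost everywhere on $\{w_i=0\}$,
\begin{equation}\label{eta}
\eta=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}(Cw)_i\quad\text{for almost every }t.
\end{equation}
This is the adaptive subtractive normalization.

Our second model has two pathways, with weights $(1\pm u_i)/2$, at each of $n$ sites:
\begin{equation}\label{lateral}
\dot u=(I+K)u+\nu-\nu',\qquad u\in[-1,1]^n,
\end{equation}
where $\nu,\nu'\ge0$ and $\nu_i(1+u_i)=\nu_i'(1-u_i)=0$. This is the discrete form of the equations in \cite{Oster} for $w_L-w_R$ in layer 4C and for $k_L-m$ within an OD column. The identity is the $\delta$ component, and the symmetric matrix $K$ is the lateral kernel. We write $\|K\|_\infty=\max_i\sum_j|K_{ij}|$. All other norms are Euclidean.

Both models are \emph{constrained flows} of an affine field $Ax+a$ on a closed convex polyhedron $\mathcal K$. That is, $x(t)\in\mathcal K$ and, for almost every $t$,
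\begin{equation}\label{VI}
\langle\dot x-Ax-a,\;x'-x\rangle\ge0\quad\text{for all }x'\in\mathcal K .
\end{equation}
For each initial point in $\mathcal K$ there is a unique locally Lipschitz solution on $[0,\infty)$ \cite[chapter III]{Brezis}. Adding the inequalities for two solutions and applying Gronwall's lemma shows that it depends continuously on $A$, $a$ and $x(0)$, uniformly on bounded time intervals.

A weight \emph{returns $\MM$ times} if there are times $t_0<\dots<t_\MM$ at which it is positive, and it vanishes somewhere in each interval $(t_{r-1},t_r)$. We call the returns \emph{firm} if the reaction on that weight has positive integral over each of these intervals. This condition itself forces the weight to vanish, for a set of times of positive measure.

\begin{lemma}\label{lem:persist}
In (\ref{site}) or (\ref{lateral}), suppose that a weight makes $\MM$ firm returns, and that another weight at the same site is positive throughout $[0,t_\MM]$. Then the same holds for all sufficiently close matrices and initial states.
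\end{lemma}

\begin{proof}
The positivity conditions are open. In (\ref{site}), if $w_j$ stays positive, then over any subinterval
\[
\int\nu_i\,dt=\big[w_i-w_j\big]-\int\big((Cw)_i-(Cw)_j\big)\,dt,
\]
which is continuous in the data. In (\ref{lateral}), if $u_i$ stays below $1$, use $\int\nu_i\,dt=[u_i]-\int(u+Ku)_i\,dt$. The case of $\nu_i'$ is symmetric.
\end{proof}

\section{Analysis of model}

\subsection{Permanent elimination at weak correlation}

\begin{theorem}\label{thm:final}
Let $n\ge3$ and $0\le\rho<1$. If $\rho\le1/(n-1)$ and $C\in\mathcal C(n,\rho)$, then any weight in (\ref{site}) that reaches zero remains zero. If $\rho>1/(n-1)$, then a return occurs for some $C\in\mathcal C(n,\rho)$ and some positive initial state.
\end{theorem}

\begin{proof}
Suppose that $\rho\le1/(n-1)$ and $w_i(t_0)=0$. From time $t_0$, solve the model for the other $n-1$ pathways. Since $(Cw)_j\ge w_j$, equation (\ref{eta}) gives $\eta\ge1/(n-1)\ge\rho\ge(Cw)_i$. Setting $w_i=0$ and $\nu_i=\eta-(Cw)_i$ therefore solves the full model, and this solution is unique.

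If $\rho>1/(n-1)$, take $C_{12}=C_{21}=\rho$ and all other off--diagonal entries zero. Consider a state with $w_1=0$, $w_3=\dots=w_n$ and
\[
\frac1{n-1}<w_2<\frac1{(n-1)\rho}<1 .
\]
Without the lower bound, the velocity of $w_1$ there would be $((n-1)\rho w_2-1)/n<0$. Hence this state is reached from a positive one. Suppose that $w_1$ remains zero afterwards. Then $\dot w_2=w_2-1/(n-1)$ and $\nu_1=1/(n-1)-\rho w_2$ until $w_2=1$. This makes $\nu_1$ negative before $w_2$ reaches $1$, a contradiction.
\end{proof}

For $n=3$ the example is the matrix (\ref{three}) at the center of a left--eye column, with $w_1=k_L$ and $w_2=m$. Thus elimination in the local dynamics of \cite{Oster} is final, for all $\chi_{L,R}$ and all initial states, exactly when $B_S\le C_S/2$. For larger $B_S$, the K input of the correct eye can vanish and later return.

\subsection{Nested loops driven by a shared circuit}\label{sec:loops}

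We begin the construction with an auxiliary nonlinear system. Fix integers $k\ge2$ and $D\ge1$, and put
\begin{equation}\label{count}
N=9D+k+5,\qquad \MM=2^{(k-1)D}.
\end{equation}
The state is $p=(p_0,\dots,p_D)$, where $p_j=(\xi_j,\zeta_j)\in\R^2$ is called \emph{level} $j$. Each level $j\ge1$ will travel around a polygon. On a short part of the last edge it coasts without input, and during that time the circuit serves the deeper levels.

\subsubsection{The circuit}

The polygon has vertices $0$, $c_1=(-10,10)$, $c_2=(10,20)$ and $c_3=(10,0)$. Its edges and the vectors $c_i$ have length less than $23$. Define
\[
\ell_1=-\xi+\zeta+1,\qquad \ell_2=\xi+2\zeta-8,\qquad \ell_3=\xi-8,\qquad Z=[4,5]\times[-\tfrac14,\tfrac14],
\]
so that $c_i=10\nabla\ell_i$. Direct evaluation gives three facts.
\begin{enumerate}
\item[(G1)] We have $\ell_1>0$ within distance $1/4$ of the path $0\to c_1\to c_2$. The same holds for $\ell_2$ along $c_1\to c_2\to c_3$ and for $\ell_3$ along $c_2\to c_3$.
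\item[(G2)] All three $\ell_i$ are less than $-2$ on $Z$.
\item[(G3)] All three $\ell_i$ are less than $50$ on the disc of radius $25$ about $0$.
\end{enumerate}
We work in $\Omega=\{p:|p_j|\le25\text{ for all }j\}$. Writing $x^+=\max(x,0)$, define for $1\le j\le D$ and $1\le i\le3$
\begin{gather}
g_j=\sum_{i=1}^3(\ell_i(p_j)+2)^+,\qquad h_j=(2g_j-1)^+-(2g_j-2)^+,\qquad
a_{ji}=\ell_i(p_j)-200\sum_{1\le l<j}g_l,\notag\\
U=\sum_{j=1}^D\Big(\xi_{j-1}-4-30\Big[1-h_j+\sum_{1\le l<j}h_l\Big]\Big)^+ .\label{mux}
\end{gather}
Note that $0\le h_j\le1$. The single number $U$ is passed through $k$ iterations of the tent map $\mathcal T(x)=2x-4(x-\frac12)^+$, producing a phase and three signals:
\[
\varphi=6\mathcal T^k(U)-1,\qquad
s_i(\varphi)=(\varphi-i+1)^+-2(\varphi-i)^++(\varphi-i-1)^+=(1-|\varphi-i|)^+ .
\]
The signals are nonnegative and their sum is at most one. Finally, define the energies
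\begin{equation}\label{energy}
E_0=\tfrac12|p_0|^2,\qquad E_j=\tfrac12|p_j|^2-10\sum_{i=1}^3s_i(\varphi)\,a_{ji}^+\quad(j\ge1).
\end{equation}

These formulas use nine rectifiers for each level $j\ge1$, $k$ for the tent map and five for the signals, so $N$ in total. List them as $z_r=a_r^+$, $1\le r\le N$, where each argument $a_r$ is affine in $(p,z_1,\dots,z_{r-1})$. Each $E_j$ is a polynomial of degree two in $(p,z)$. We write $a_r(p)$ for the value of the argument on input $p$.

For $\theta\in[0,1]^N$, let $\nabla^\theta$ be the formal gradient in $p$ obtained from the chain rule with $\nabla^\theta z_r=\theta_r\nabla^\theta a_r$ (compare \cite{BP,FGHS}). Call $\theta$ \emph{$\epsilon$--consistent} at $p$ if $\theta_r=1$ whenever $a_r(p)>\epsilon$, and $\theta_r=0$ whenever $a_r(p)<-\epsilon$. Denote by $\theta_{ji}$ the slope assigned to $a_{ji}^+$. The next lemma shows that sharing the circuit creates no force from a level on any deeper level.

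\begin{lemma}\label{lem:share}
Let $p\in\Omega$ and $j\ge1$. If $a_{ji}\ge0$ for some $i$, then $U=(\xi_{j-1}-4)^+$. In every case, if $\theta$ is $\frac12$--consistent at $p$, then
\[
\nabla^\theta_{p_j}E_j=p_j-\sum_i\theta_{ji}s_i(\varphi)c_i,\qquad \nabla^\theta_{p_l}E_j=0\quad(l>j).
\]
\end{lemma}

\begin{proof}
Suppose that $a_{ji}\ge0$. Then $g_j\ge2$, and (G3) gives $g_l<1/4$ for $1\le l<j$. Hence $h_j=1$ and $h_l=0$ for $1\le l<j$, and all these quantities have formal gradient zero. In every summand of (\ref{mux}) except the $j$th, the square bracket is at least $1$, so the argument is at most $-9$. Those summands vanish, as do their formal gradients. It follows that $U=(\xi_{j-1}-4)^+$, and that $\nabla^\theta U$ and $\nabla^\theta s_i$ have components only along $p_{j-1}$.

Now expand $\nabla^\theta(s_ia_{ji}^+)=s_i\theta_{ji}\nabla^\theta a_{ji}+a_{ji}^+\nabla^\theta s_i$. The second term has no component along $p_j,\dots,p_D$, either because $a_{ji}^+=0$ or by the preceding paragraph. In the first, $\nabla^\theta a_{ji}$ has component $c_i/10$ along $p_j$ and none along deeper levels.
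\end{proof}

\subsubsection{Counting the loops}

Put $\mu_j=(3000\cdot2^k)^j$ and $T=\log(5/4)$. On $[0,T]$ consider
\begin{equation}\label{ideal}
\dot p_0=-p_0,\qquad \dot p_j=\mu_j\Big(-p_j+\sum_i\theta_{ji}(t)s_i(\varphi)c_i\Big)\quad(j\ge1),
\end{equation}
with $p_0(0)=(5,0)$ and $p_j(0)=0$ for $j\ge1$. Here the $\theta_{ji}$ are any measurable functions with values in $[0,1]$ that, almost everywhere, equal $1$ when $a_{ji}>0$ and $0$ when $a_{ji}<0$. Every solution satisfies $|p_j|\le23$.

\begin{lemma}\label{lem:loops}
For every Lipschitz solution of (\ref{ideal}) there are times $0<\tau_1'<\tau_1<\dots<\tau_\MM'<\tau_\MM<T$ with $\xi_D(\tau_r')<1$ and $\xi_D(\tau_r)>9$.
\end{lemma}

\begin{proof}
A \emph{$j$--passage} is a closed time interval on which $p_0,\dots,p_j\in Z$ and $\xi_j$ falls from $5$ to $4$. By (G2), $\dot p_j=-\mu_jp_j$ on such an interval. The whole of $[0,T]$ is a $0$--passage.

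Consider a $(j-1)$--passage. There $g_l=0$ for $1\le l<j$, so $a_{ji}=\ell_i(p_j)$. By Lemma \ref{lem:share}, whenever some $\theta_{ji}$ is nonzero the phase equals
\[
\bar\varphi=6\mathcal T^k(\xi_{j-1}-4)-1 .
\]
We may therefore replace $\varphi$ by $\bar\varphi$ in the equation for $p_j$. The function $\bar\varphi$ has Lipschitz constant at most $30\cdot2^k\mu_{j-1}=\mu_j/100$. It rises monotonically from $-1$ to $5$ on each of $2^{k-1}$ disjoint intervals, which we call sweeps. Each sweep has three parts.

\emph{Reset} ($-1\le\bar\varphi\le0$). All signals vanish for a time at least $100/\mu_j$. At the end, $|p_j|\le23e^{-100}$.

\emph{Transport} ($0\le\bar\varphi\le3$). The point $\Gamma=\sum_is_i(\bar\varphi)c_i$ moves along $0\to c_1\to c_2\to c_3$ with speed at most $0.23\mu_j$. As long as $|p_j-\Gamma|\le1/4$, (G1) gives $\theta_{ji}=1$ for each nonzero signal. Thus $\dot p_j=\mu_j(\Gamma-p_j)$ and
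\[
\frac d{dt}|p_j-\Gamma|\le\mu_j\big(0.23-|p_j-\Gamma|\big).
\]
Hence $|p_j-\Gamma|\le0.23$ throughout, and this part ends with $|p_j-c_3|<1/4$.

\emph{Coasting} ($3\le\bar\varphi\le5$). Only $s_3$ can be nonzero, so $\dot\zeta_j=-\mu_j\zeta_j$ and $|\zeta_j|<1/4$. All signals vanish for $\bar\varphi\ge4$, so $|p_j|\le23e^{-100}$ at the end. Therefore $\xi_j$ reaches $5$. At that moment $p_j\in Z$, and by (G2) it decays freely through $Z$ until $\xi_j=4$. This is a $j$--passage.

Every $(j-1)$--passage thus contains $2^{k-1}$ disjoint $j$--passages. By induction, level $D$ undergoes $\MM$ disjoint sweeps. Let $\tau_r'$ and $\tau_r$ be the ends of the reset and the transport in the $r$th sweep.
\end{proof}

\subsection{Reduction to linear dynamics}

\subsubsection{A quadratic potential}

We next replace each rectifier by two nonnegative variables. The following is a version for rectifiers of the backpropagation lemma in \cite{FGHS}, where the geometrically decreasing weights are credited to Krentel \cite{Kr}. We include a proof.

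\begin{lemma}\label{lem:penalty}
Let $E(p,z)$ be a polynomial of degree two and let $\epsilon>0$. There is a polynomial $Q(p,v)$ of degree two, strictly convex in $v=(z,z')\in\R^{2N}$, such that $F(p)=\min_{v\ge0}Q(p,v)$ has the following properties for all $p\in\Omega$.
\begin{enumerate}
\item[(i)] $|\nabla F(p)-\nabla^\theta E(p)|\le\epsilon$ for an $\epsilon$--consistent $\theta$ that is a Borel function of $p$.
\item[(ii)] At the minimizer, $z_r>0$ if $a_r(p)>\epsilon$, and $\partial Q/\partial z_r>0$ if $a_r(p)<-\epsilon$.
\end{enumerate}
\end{lemma}

For any quadratic that is strictly convex in $v$, the minimizer $v(p)$ is Lipschitz in $p$. Hence $\nabla F(p)=\nabla_pQ(p,v(p))$ is also Lipschitz.

\begin{proof}
Treat the $z_r$ as independent variables, so that $a_r=a_r(p,z)$, and put
\[
P=\sum_{r=1}^N\omega^r\Big[\tfrac12(z_r-z_r'-a_r)^2+z_rz_r'\Big].
\]
In the variables $\omega^{r/2}z_r$ and $\omega^{r/2}z_r'$, the Hessian of $P$ in $v$ is $I+O(\omega^{1/2})$. Fix $\omega>0$ so small that it is positive definite. On $\{v\ge0\}$ the function $P$ is nonnegative, and it vanishes exactly at the circuit values $z_r=a_r(p)^+$, $z_r'=(-a_r(p))^+$.

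Let $Q=\kappa P+E$, which is strictly convex in $v$ for large $\kappa$. Its minimizer is that of $P+E/\kappa$, and so tends to the circuit values uniformly on $\Omega$ as $\kappa\to\infty$. At the minimizer, set
\[
\kappa_r=\kappa\omega^r,\qquad \lambda_r=\kappa_r(a_r-z_r+z_r'),\qquad
b_r=\frac{\partial E}{\partial z_r}+\sum_{l>r}\lambda_l\frac{\partial a_l}{\partial z_r}.
\]
Then $\partial Q/\partial z_r'=\kappa_r(z_r'+a_r)$ and $\partial Q/\partial z_r=\kappa_r(z_r-a_r)+b_r$. The optimality conditions give $z_r'=(-a_r)^+$ and $z_r=(a_r-b_r/\kappa_r)^+$. Hence
\[
\lambda_r=\kappa_r\big(a_r^+-(a_r-b_r/\kappa_r)^+\big)=\theta_rb_r,
\]
where $\theta_r$ is the measure of $\{x\in[0,1]:a_r-xb_r/\kappa_r>0\}$. Since $|\lambda_r|\le|b_r|$, downward induction on $r$ bounds $b_r$ uniformly in $p\in\Omega$ and large $\kappa$. For large $\kappa$ this proves (ii) and the consistency of $\theta$.

Finally, $\sum_r\lambda_r\nabla^\theta a_r=\sum_rb_r\nabla^\theta z_r$. Expanding $\nabla^\theta a_r$ and $b_r$, and cancelling the common double sum, gives $\sum_r\lambda_r\nabla_pa_r=\sum_r(\partial E/\partial z_r)\nabla^\theta z_r$. Thus
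\[
\nabla F=\nabla_pE+\sum_r\lambda_r\nabla_pa_r=\nabla_pE+\sum_r\frac{\partial E}{\partial z_r}\nabla^\theta z_r .
\]
This is $\nabla^\theta E$, except that the partial derivatives of $E$ are evaluated at the minimizer instead of the circuit values. The vectors $\nabla^\theta z_r$ are uniformly bounded, so (i) follows for large $\kappa$.
\end{proof}

\begin{lemma}\label{lem:flow}
There are a quadratic form $Q(p,v)$ on $\R^{2D+3}\times\R^{2N}$, strictly convex in $v$, a positive diagonal matrix $G$, and a solution on $[0,T]$ of
\begin{equation}\label{slow}
G\dot p=-\nabla F(p),\qquad F(p)=\min_{v\ge0}Q(p,v),
\end{equation}
with the following property. For some times $0<\tau_1'<\tau_1<\dots<\tau_\MM'<\tau_\MM<T$, the minimizer satisfies $\partial Q/\partial v_1>0$ at each $\tau_r'$ and $v_1>0$ at each $\tau_r$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:penalty}, with tolerance $\epsilon^{D+1}$, to $E=\sum_{j=0}^D\epsilon^jE_j$. Let $G$ equal $\epsilon^j/\mu_j$ on level $j$, and solve (\ref{slow}) from the initial state of (\ref{ideal}). The formal gradients of the $E_j$ are bounded on $\Omega$ independently of $\epsilon$. By Lemma \ref{lem:share}, while the solution is in $\Omega$ it satisfies the equations (\ref{ideal}) with an error $O(\epsilon)$ and with $\epsilon$--consistent slopes. For small $\epsilon$ it therefore remains in $\{|p_j|\le23\}$ and is uniformly Lipschitz.

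Along a sequence $\epsilon\to0$, the solutions converge uniformly and the $\theta_{ji}$ converge weak--$*$ in $L^\infty(0,T)$. Wherever the limiting $a_{ji}$ is nonzero, $\theta_{ji}$ converges pointwise to the required value. The limit thus solves (\ref{ideal}), and Lemma \ref{lem:loops} supplies the times. Fix an $\epsilon$ in the sequence for which $\xi_D(\tau_r')<2$ and $\xi_D(\tau_r)>8$ for all $r$. Let $v_1$ be the variable of the rectifier $(\ell_3(p_D)+2)^+=(\xi_D-6)^+$. Lemma \ref{lem:penalty}(ii) gives the stated inequalities.

To make $Q$ homogeneous, replace it by $x_0^2Q(p/x_0,v/x_0)$ and append $x_0$ to $p$, with $x_0(0)=1$. As the entry of $G$ belonging to $x_0$ tends to infinity, the solution converges on $[0,T]$ to the previous one, with $x_0\equiv1$. The finitely many strict inequalities persist when this entry is large.
\end{proof}

\subsubsection{Inclusion of the identity component}

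The form $Q$ has very large coefficients, whereas the Hebbian matrices of interest have a unit diagonal and small remaining entries. On a cone, however, adding the identity to the matrix merely multiplies the solution by $e^t$. This allows the loops to run slowly on top of uniform growth.

\begin{proposition}\label{prop:cone}
Let $\mathcal V$ be a Euclidean space, $\psi$ a unit vector and $X=\psi^\perp$. Let $f:\mathcal V\to\R^{n_1}$ be linear, with $f(X)=\R^{n_1}$ and $f_i(\psi)>0$ for all $i$. Assume that $n_1\ge2N$ and $\dim X\ge n_1+2D+3$, and let $0<\beta\le1$. Then there are symmetric operators $B$ of arbitrarily small norm, with $B\psi=0$, each with a point $x^0$, such that $A=I-\beta\psi\psi^T+B$ satisfies:
\begin{enumerate}
\item[(i)] along the constrained flow of $Ax$ on the cone $\{f\ge0\}$ starting at $x^0$, the coordinate $f_1$ makes $\MM$ firm returns;
\item[(ii)] $f_i(e^{-tA}x^0)>0$ for all $i$ and all $t\ge0$.
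\end{enumerate}
Both properties also hold for every positive multiple of $x^0$.
\end{proposition}

Here the reactions are the unique $\nu_i\ge0$ with $\dot x=Ax+\sum_i\nu_i\nabla f_i$.

\begin{proof}
Take $Q$, $G$ and $p(t)$ from Lemma \ref{lem:flow}. Append variables $v_i$ that contribute $v_i^2/2$ to $Q$, and constant coordinates of $p$ on which $Q$ does not depend. We may then assume that $v\in\R^{n_1}$ and $p\in\R^d$, where $d=\dim X-n_1$.

\emph{Scaling.} Choose an isomorphism $J:\R^d\to X\cap\ker f$ with $J^TJ=G$, and a linear map $J':\R^{n_1}\to X$ with $fJ'=I$. Put $\sigma=f(\psi)$. For small $\alpha\ge0$ and $y=(p,v,q)$ with $q\in\R$, define
\[
J_\alpha y=Jp+\alpha J'(v-\alpha^2q\sigma)+\alpha^3q\psi,\qquad
Q_\alpha(y)=Q(p,v-\alpha^2q\sigma)+\tfrac\beta2q^2 .
\]
Since $f(J_\alpha y)=\alpha v$, for $\alpha>0$ the map $J_\alpha$ is an isomorphism taking $Y=\{y:v\ge0\}$ onto the cone. Define $B$ by
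\[
\tfrac12\langle Bx,x\rangle=-\alpha^6Q(p,\tilde v)\quad\text{for }x\in Jp+\alpha J'\tilde v+\R\psi .
\]
Then $B\psi=0$, $\|B\|=O(\alpha^4)$, and $\frac12\langle(A-I)J_\alpha y,J_\alpha y\rangle=-\alpha^6Q_\alpha(y)$.

Let $x^0=J_\alpha(p(0),\one,1)$, where $\one$ is the vector of ones. Write the constrained flow as $x(t)=e^tJ_\alpha y(\alpha^6t)$. In the slow time, (\ref{VI}) becomes
\begin{equation}\label{scaled}
\langle J_\alpha\dot y,J_\alpha(y'-y)\rangle+\nabla Q_\alpha(y)\cdot(y'-y)\ge0\quad\text{for all }y'\in Y .
\end{equation}

\emph{Convergence.} By (\ref{slow}) and the optimality of $v(p)$, the Lipschitz curve $\bar y(t)=(p(t),v(p(t)),0)$ satisfies (\ref{scaled}) with $\alpha=0$. For $\alpha>0$ it therefore satisfies (\ref{scaled}) with right side $-O(\alpha)|y'-\bar y|$. Test each inequality at the other curve and add. With $\tilde y=y-\bar y$, this gives
\[
\tfrac12\frac d{dt}|J_\alpha\tilde y|^2+2Q_\alpha(\tilde y)\le O(\alpha)|\tilde y| .
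\]
The form $Q_0$ is positive definite on $\ker J_0=\{p=0\}$. Hence there are $\Lambda,c>0$ such that $2Q_\alpha(\tilde y)+\Lambda|J_\alpha\tilde y|^2\ge2c|\tilde y|^2$ for all $\tilde y$ and all small $\alpha$. It follows that
\[
\tfrac12\frac d{dt}|J_\alpha\tilde y|^2+c|\tilde y|^2\le\Lambda|J_\alpha\tilde y|^2+O(\alpha^2).
\]
Since $|J_\alpha\tilde y(0)|=O(\alpha)$, Gronwall's lemma yields
\begin{equation}\label{conv}
\sup_{[0,T]}|J_\alpha\tilde y|^2+\int_0^T|\tilde y|^2dt=O(\alpha^2).
\end{equation}

\emph{Returns.} Choose disjoint intervals $I_r'\ni\tau_r'$ and $I_r\ni\tau_r$ in $(0,T)$, of positive length, on which the inequalities of Lemma \ref{lem:flow} hold. By (\ref{conv}), for small $\alpha$ the coordinate $v_1$ of $y$ is positive at some time in each $I_r$. It is also positive at time $0$. The reaction $\nu_1$ is a positive multiple of the $v_1$ component of $J_\alpha^TJ_\alpha\dot y+\nabla Q_\alpha(y)$. With $\mathbf e_1$ the first basis vector, the integral of that component over $I_r'$ is
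\[
\alpha\big[\langle J_\alpha y,J'\mathbf e_1\rangle\big]_{\partial I_r'}+\int_{I_r'}\frac{\partial Q_\alpha}{\partial v_1}(y)\,dt .
\]
By (\ref{conv}), this tends to $\int_{I_r'}(\partial Q_0/\partial v_1)(\bar y)\,dt>0$. This proves (i).

\emph{The backward orbit.} Write $x^0=\tilde x+\alpha^3\psi$. Then $\tilde x\in X$ is bounded, and $f(\tilde x)=\alpha(\one-\alpha^2\sigma)\ge0$ for small $\alpha$. We have
\[
e^{-tA}x^0=e^{-t}e^{-tB}\tilde x+\alpha^3e^{-(1-\beta)t}\psi,\qquad
\|e^{-tB}-I\|\le\|B\|te^{\|B\|t}\le O(\alpha^4)e^{\beta t},
\]
uniformly in $t\ge0$. Thus $f_i(e^{-tA}x^0)\ge e^{-(1-\beta)t}(\alpha^3\sigma_i-O(\alpha^4))>0$, which is (ii). The last assertion follows from homogeneity.
\end{proof}

\section{Results for the developmental models}

\subsection{Many pathways at one site}

\begin{theorem}\label{thm:site}
The following hold for the model (\ref{site}).
\begin{enumerate}
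\item[(a)] For each $\gamma>1$ there is $c>0$ such that, for all large $n$, some $C\in\mathcal C(n,\gamma/n)$ and some positive initial state make one weight return at least $2^{cn^2}$ times.
\item[(b)] For each $\gamma>2$ and all large $n\equiv2\pmod4$, some $C\in\mathcal C(n,\gamma/n)$ makes one weight return at least $2^{n^2/2304-O(n)}$ times, starting from $w_i(0)=1/n$.
\end{enumerate}
In both cases the returns persist under sufficiently small changes of $C$ and $w(0)$.
\end{theorem}

\begin{proof}
Let $36\le n_1\le n_2$ and $n_0=n_1+n_2+1$. Take $D=\lfloor n_1/36\rfloor$ and $k=\lfloor n_1/4\rfloor-5$. By (\ref{count}),
\begin{equation}\label{size}
2N\le n_1,\qquad \log_2\MM=n_1^2/144-O(n_1).
\end{equation}

\emph{Step 1: a degenerate equilibrium.} Let $\phi\in\R^{n_0}$ consist of $n_1$ entries $1$, then one entry $0$, then $n_2$ entries $-1$. Put
\[
C^0=I+\frac{\one\one^T-\phi\phi^T}{2n_2},\qquad w^*=\frac{\one-\phi}{2n_2+1}\in\Delta .
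\]
Since $\phi\cdot w^*=-2n_2/(2n_2+1)$, the vector $C^0w^*$ is a multiple of $\one$. Thus $w^*$ is an equilibrium at which exactly the first $n_1$ weights vanish, all with zero reaction.

Let $\mathcal V=\one^\perp$, let $\Pi$ be the orthogonal projection onto it, and set
\[
\psi=\Pi\phi/|\Pi\phi|,\qquad \beta=|\Pi\phi|^2/(2n_2),\qquad f(x)=(x_1,\dots,x_{n_1}).
\]
Then $\Pi C^0=I-\beta\psi\psi^T$ on $\mathcal V$, and $0<\beta\le1$ because $|\phi|^2\le2n_2$. Also $f_i(\psi)>0$. The space $X=\{\one,\phi\}^\perp$ has dimension $n_1+n_2-1\ge n_1+2D+3$. Any values of the first $n_1$ coordinates extend to a vector in $X$ by choosing the next two suitably. So Proposition \ref{prop:cone} applies.

Extend $B$ by $B\one=0$. Then $Bw^*=0$, and $\Pi(C^0+B)(w^*+x)=Ax$ for $x\in\mathcal V$. Near $w^*$ the simplex coincides with $w^*+\{f\ge0\}$. Scale $x^0$ down so that the flow stays in this neighborhood until its last return. For the matrix $C^0+B$ and the positive initial state $w^0=w^*+x^0$, the weight $w_1$ then makes $\MM$ firm returns while $w_{n_0}$ stays positive.

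By Lemma \ref{lem:persist}, this remains true for $C'=C^0+B+\lambda\psi\psi^T$ with $\lambda>0$ small. The matrix $C'$ is positive definite. Indeed, it equals $I+B$ on the invariant subspace $X$, and it dominates $\one\one^T/(2n_2)+\lambda\psi\psi^T$ on $X^\perp$.

\emph{Step 2: equal initial weights.} This step is used only for (b), where we take $n_1=n_2$. Then $\phi\perp\one$ and $\beta=1$. The barycenter $\bar w=\one/n_0=w^*+\phi/n_0$ is an equilibrium for $C'$. The operator $A_\lambda=A+\lambda\psi\psi^T$ on $\mathcal V$ has least eigenvalue $\lambda$. Write $x^0=\tilde x+q\phi$ with $\tilde x\in X$; we may assume that $x^0$ was scaled so that $|\tilde x|,|q|<1/n_0$. The unconstrained backward orbit $\tilde w(t)=\bar w+e^{-tA_\lambda}(w^0-\bar w)$ is
\begin{align*}
\tilde w(t)&=\bar w+e^{-t(I+B)}\tilde x-e^{-\lambda t}(1/n_0-q)\phi\\
&=w^*+e^{-tA}x^0+(1-e^{-\lambda t})(1/n_0-q)\phi .
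\end{align*}
The first expression shows that the coordinates with $\phi_i\le0$ are positive. The second, with Proposition \ref{prop:cone}(ii), shows that the others are positive. As $\tilde w(t)\to\bar w$, this orbit stays a positive distance from the boundary of $\Delta$.

For large $t_*$, put $a=A_\lambda(e^{t_*A_\lambda}-I)^{-1}(w^0-\bar w)$ and add $a\one^T+\one a^T$ to $C'$. This adds the constant drive $a$. The unconstrained solution from $\bar w$ becomes
\[
w(t)=\bar w+(e^{tA_\lambda}-I)(e^{t_*A_\lambda}-I)^{-1}(w^0-\bar w).
\]
Diagonalizing $A_\lambda$ gives $|w(t)-\tilde w(t_*-t)|\le|w^0-\bar w|/(e^{\lambda t_*}-1)$ on $[0,t_*]$. For large $t_*$, this solution therefore stays positive and reaches $w^0$ at time $t_*$. Moreover $a\to0$ as $t_*\to\infty$. So the new $C'$ is positive definite, and the subsequent returns persist by Lemma \ref{lem:persist}.

\emph{Step 3: unit diagonal and nonnegative correlations.} In either case $C'$ can be taken arbitrarily close to $C^0$. Split each pathway into two twins, and define a matrix $\hat C$ of order $2n_0$ as follows. Its diagonal entries are $1$, the entry between the twins of $i$ is $C'_{ii}-1$, and the entry between a twin of $i$ and a twin of $j\ne i$ is $C'_{ij}/2$.

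On vectors with equal twins, $\hat C$ acts as $C'$. On vectors with opposite twins, it has the eigenvalues $2-C'_{ii}>0$. Hence $\hat C$ is positive definite, and giving each twin the weight $w_i(t)/2$ solves (\ref{site}) for $\hat C$, with $\eta$ and $\nu$ halved. For $C'=C^0$, the off--diagonal entries of $\hat C$ would lie in $[0,1/(2n_2)]$.

Given $\rho>1/(2n_2)$, fix a small $s>0$ and put $C=(1-s)\hat C+s\one\one^T$. This only rescales time. If $C'$ is close enough to $C^0$, the off--diagonal entries of $C$ lie in $(0,\rho)$, so $C\in\mathcal C(2n_0,\rho)$.

\emph{Step 4: choice of sizes.} For (b), take $n_1=n_2=(n-2)/4$. Then $2n_0=n$, and $1/(2n_2)=2/(n-2)<\gamma/n$ for large $n$. Equation (\ref{size}) gives the count.

For (a), fix $0<\delta<\min\{1/4,(1-1/\gamma)/2\}$, and take $n_1=\lfloor\delta n\rfloor$ and $n_2=\lfloor n/2\rfloor-n_1-1$. For large $n$ we have $n_1\le n_2$ and $1/(2n_2)<\gamma/n$, and any $c<\delta^2/144$ works. If $n$ is odd, append a pathway of weight zero that is uncorrelated with the others. It remains at zero, with reaction $\eta>0$. By Lemma \ref{lem:persist}, the initial state can then be perturbed to a positive one. The same lemma gives the final assertion.
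\end{proof}

\subsection{Two pathways with lateral interactions}

\begin{theorem}\label{thm:lateral}
If $\|K\|_\infty\le1$, then any weight in (\ref{lateral}) that reaches zero remains zero. For each $\gamma>1$ and all large $n$, there are a symmetric $K$, with $\|K\|_\infty<\gamma$ and $I+K$ positive definite, and an initial state in $(-1,1)^n$ for which one weight returns at least $2^{n^2/160-O(n)}$ times. The returns persist under sufficiently small changes of $K$ and $u(0)$.
\end{theorem}

\begin{proof}
Suppose that $\|K\|_\infty\le1$ and $u_i=\pm1$. Then $\pm(u+Ku)_i\ge0$ whatever the other coordinates are. Holding $u_i$ fixed and evolving the other sites gives a solution, which is unique.

For the construction, take $D=\lfloor n/40\rfloor$, $k=\lfloor n/4\rfloor-7$ and $n_1=2N$. Then $n_1+2D+4=20D+2k+14\le n$ and $\log_2\MM=n^2/160-O(n)$. Let $\phi\in\R^n$ consist of $n_1$ entries $1$, one entry $1/2$, and zeros. Apply Proposition \ref{prop:cone} with $\mathcal V=\R^n$, $\psi=\phi/|\phi|$, $\beta=1$ and $f(x)=(x_1,\dots,x_{n_1})$. The entry $1/2$ ensures that $f(\psi^\perp)=\R^{n_1}$.

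We have $A\phi=0$, and near $-\phi$ the cube coincides with $-\phi+\{f\ge0\}$. After scaling $x^0$ down, $u=-\phi+x$ starts in the open cube and solves (\ref{lateral}), with $I+K=A$, until the last return. The weight $(1+u_1)/2$ makes $\MM$ firm returns while $u_1<1$.

By Lemma \ref{lem:persist}, we may replace $A$ by the positive definite matrix $A+\lambda I$ with $\lambda>0$ small. Then $K=-\psi\psi^T+B+\lambda I$, and
\[
\|\psi\psi^T\|_\infty=\frac{n_1+1/2}{n_1+1/4}<\gamma
\]
for large $n$. Taking $B$ and $\lambda$ small gives $\|K\|_\infty<\gamma$. Persistence follows from Lemma \ref{lem:persist}.
\end{proof}

For example, $n=400$ gives $D=10$, $k=93$ and $2^{920}$ returns, with $\|K\|_\infty<1.001$. The cube has only $3^{400}<2^{634}$ faces.

\subsection{Size of the returns}

The returning weights in these examples are very small. In the single--site model this is unavoidable, as the following length bound shows. The argument adapts the level--set method of D'Acunto and Kurdyka \cite{DK}.

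\begin{proposition}\label{prop:length}
For every symmetric $C$, each solution of (\ref{site}) has Euclidean length at most $n2^n$. In particular, a weight can rise from $0$ to a height $h>0$ at most $n2^n/h$ times.
\end{proposition}

\begin{proof}
Let $V(w)=\frac12w\cdot Cw$. By (\ref{eta}), $\dot w$ is almost everywhere the gradient $\nabla_{\mathcal S}V$ within the face $\mathcal S(t)$. Hence $\dot V=|\dot w|^2$, and
\[
\int|\dot w|\,dt=\int_0^\infty\Big(\int_{|\dot w|\le r}\dot V\,dt\Big)\frac{dr}{r^2}.
\]
Since $V$ is nondecreasing in time, the face $\mathcal S$ contributes to the inner integral at most the oscillation of $V$ over the part of that face where $|\nabla_{\mathcal S}V|\le r$.

Choose orthonormal coordinates $y_l$ on the face, centered at its barycenter, in which $V=\sum_lV_l(y_l)$. The part in question lies in the product of the intervals $I_l(r)=\{|y|\le1:|V_l'(y)|\le r\}$. The oscillation is thus at most $\sum_l\int_{I_l(r)}|V_l'|\,dy$. Integrating against $dr/r^2$ gives at most $2$ for each of the $|\mathcal S|-1$ coordinates. Summing over the faces gives the bound.
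\end{proof}

Consequently, all but a vanishing fraction of the $2^{cn^2}$ returns in Theorem \ref{thm:site}(a) have height below $2^{-cn^2/2}$.

\section{Discussion}

We have examined how far the staged description of Hebbian competition in \cite{Oster} can be carried. For equal variances and nonnegative correlations up to $1/(n-1)$, it is valid from every initial state and involves at most $n-1$ eliminations. This includes the local dynamics for the value $B_S/C_S=0.4$ used in the spatial simulations of that paper. If the correlation bound is raised by any fixed factor, then for large $n$ no bound of the form $2^{o(n^2)}$ holds for the number of stages. In particular, the same set of surviving pathways can recur $2^{\Omega(n^2)}$ times, although the Hebbian objective never decreases. With two pathways per site, the corresponding threshold is reached when the total absolute lateral coupling equals the $\delta$ component.

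These are worst--case statements. Our matrices are finely tuned, the neighborhoods in which the returns persist are not quantified, and the lateral kernel is not a translation--invariant Mexican hat. We do not suggest that cortex behaves in this way. The examples show that a general analysis by successive elimination needs hypotheses beyond positive definiteness, correlations of order $1/n$ and balanced initial weights. One such hypothesis is that a pathway is permanently removed when its weight reaches zero. Above the thresholds found here, that rule is a separate modeling assumption and does not follow from the lower bound on the weights.

We have not proved an upper bound on the total number of returns, so we do not claim that the exponent $n^2$ is optimal. It would also be interesting to know how many returns a translation--invariant kernel can produce.

\end{document}
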